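# The Price of Predicting Online: Tight Conditional Time Bounds for Smooth Kernel Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard online kernel learners spend at least about $\varepsilon^{-2}$ operations per prediction to guarantee average regret $\varepsilon$ for a Lipschitz loss. We ask whether this is necessary for the Gaussian kernel on the unit ball, against comparators of constant Hilbert space norm, when any polynomial amount of memory and training time is allowed. Our lower bounds concern *smooth* learners, whose scores agree, to a fixed inverse-polynomial accuracy, with a function having polynomially bounded derivatives. This class includes support vector expansions, Nyström models and random Fourier features with polynomially bounded weights, whatever data structure evaluates them to that accuracy.

Under the online matrix-vector conjecture, a smooth learner for the hinge loss in dimension $\lceil1/\varepsilon\rceil$ needs $\varepsilon^{-2+o(1)}$ worst-case time per prediction. For the absolute loss the bound also holds in amortized form, so $\sqrt T$ regret costs $T^{2-o(1)}$ total time. Under the tensor version of the conjecture, these bounds extend to arbitrarily small polynomial dimension, and the squared loss needs $\varepsilon^{-1+o(1)}$ worst-case time per prediction. We match all these exponents with a smooth algorithm. If instances arrive in batches of size $b$, up to a small power of $1/\varepsilon$, it divides the cost per example by $b$, which is also optimal for smooth learners under the same conjectures.

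**Keywords:** online learning, kernel approximation, fine-grained complexity

## 1. Introduction

An online learner answers each instance before it sees the next one. With a kernel, the cost of an answer usually grows with the number of past examples, so $T$ rounds take quadratic time (Kivinen et al., 2001). Budget methods limit this growth by keeping few support vectors. Lu et al. (2016) proposed to approximate the kernel instead, by Fourier features (FOGD) or by the Nyström method (NOGD), and then to learn a linear model.

Their analysis needs order $T$ Fourier features for $\sqrt T$ regret, an outcome they called unsatisfactory. Later work lowered the cost when the kernel matrix has rapidly decaying eigenvalues. Without such an assumption, the question behind their remark remains: must a learner spend linear time on each prediction?

Lower bounds on the size of the model do not answer this question, because a large model might be stored in a data structure that evaluates it quickly. Lower bounds on kernel evaluations do not answer it either, because an algorithm can use the coordinates of the instances. Direct reductions from exact computational problems lose too much accuracy. Average regret $\varepsilon$ determines a function only to accuracy $\varepsilon$, while recovering an exact count from a normalized quadratic form with $\varepsilon^{-2}$ coefficients takes accuracy $\varepsilon^2$.

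We overcome this loss for learners with smooth scores. We train the learner on data that depend weakly on a matrix, freeze it, and take the Hessian of its predictor at a random point. The Hessian is only weakly correlated with the matrix. It is, however, an exact bilinear form, and a few predictions evaluate it accurately. Repeating the procedure on the residual recovers the whole matrix. A fast learner thus becomes a fast data structure for exact vector-matrix-vector products.

For the Gaussian kernel on the unit ball and comparators of constant Hilbert space norm, we obtain three results.

1. Under the online matrix-vector (OMv) conjecture, a smooth learner with average hinge regret $\varepsilon$ in dimension $\lceil1/\varepsilon\rceil$ needs $\varepsilon^{-2+o(1)}$ worst-case time per prediction. This statement is *equivalent* to the hardness of the counting version of the vector-matrix-vector problem.
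2. For the absolute loss, the bound holds even for amortized expected time. For the squared loss, the tensor version of the conjecture gives the worst-case bound $\varepsilon^{-1+o(1)}$.
3. A new smooth algorithm, Kronecker Online Gradient Descent (KOGD), attains these exponents unconditionally. For small polynomial batch sizes $b$, it answers $b$ instances for essentially the price of one.

For example, take the absolute loss in dimension $\lceil\sqrt T\rceil$. Under OMv, regret $\tilde O(\sqrt T)$ costs a smooth learner $T^{2-o(1)}$ total time. It costs $O(T^{1.85})$ if instances arrive about $T^{1/4}$ at a time.

Section 2 discusses earlier work. Section 3 gives the model and both constructions for binary classification, and Section 4 analyzes them. Sections 5 and 6 treat multi-class classification and regression. Section 7 concludes.

## 2. Related Work

Two lines of research bear on our results: scalable kernel algorithms and lower bounds on their cost.

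The algorithms include budget maintenance (Dekel et al., 2005; Zhao et al., 2012) and functional approximation (Williams and Seeger, 2000; Rahimi and Recht, 2007; Lu et al., 2016). Calandriello et al. (2017), Jézéquel et al. (2019) and Li and Liao (2023) obtain better trade-offs under eigenvalue decay. We make no spectral assumption. We compete with a Hilbert space ball, a larger class than the expansions with $\ell_1$-bounded coefficients in Theorem 1 of Lu et al.

The closest lower bounds are of three kinds.

- *Restricted access or representation.* Cesa-Bianchi et al. (2015) bound the number of entries that must be read from an unknown kernel matrix. Mahabadi et al. (2026) give nearly tight time bounds for explicit feature maps that approximate individual Gaussian kernel values. Neither result limits general data structures for prediction.
- *High-accuracy training.* Backurs et al. (2017) prove conditional quadratic lower bounds for batch kernel problems, at accuracies far below the statistical error.
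- *Dynamic regression.* Jiang et al. (2023) prove OMv lower bounds for maintaining least-squares solutions. They also amplify accuracy iteratively, but start from an error that is small relative to the output. A regret bound over a norm ball gives no such guarantee.

We know of no earlier tight time bound for an explicit kernel at the statistical accuracy that allows such data structures. Table 1 summarizes ours.

| Loss | Time per example | Lower bound applies to | Hypothesis |
|---|---|---|---|
| Hinge | $\varepsilon^{-2+o(1)}/b$ | worst-case time | $(\mathrm H_k)$, $k\ge2$ |
| Absolute | $\varepsilon^{-2+o(1)}/b$ | amortized expected time | $(\mathrm H_k)$, $k\ge2$ |
| Squared | $\varepsilon^{-1+o(1)}/b$ | worst-case time | $(\mathrm H_k)$, $k\ge3$ |

Table 1: Optimal cost of smooth learners in dimension $\lceil\varepsilon^{-2/k}\rceil$, for $b$ up to a small power of $1/\varepsilon$. The hypotheses are stated in Section 3.1, and OMv implies $(\mathrm H_2)$.

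Several ingredients come from elsewhere. KOGD combines the tensor sketches of Ahle et al. (2020), telescoping in the style of multi-index Monte Carlo (Haji-Ali et al., 2016), and polynomial evaluation by matrix multiplication (Nüsken and Ziegler, 2004). The reduction uses matching pursuit (Mallat and Zhang, 1993). Fornasier et al. (2021) use finite-difference Hessians to identify neural networks. Lemma 2 is an inequality of Bernstein–Markov type; see Eskenazis and Ivanisvili (2020) for related inequalities.

## 3. Online Kernel Learning for Binary Classification

We first state the model, then describe the algorithm and the reduction.

### 3.1 Problem Formulation

Instances lie in the unit ball $\mathcal X\subset\mathbb R^d$, where $d\le T$. The kernel is $\kappa(x,x')=\exp(-\|x-x'\|^2/2)$, with reproducing kernel Hilbert space $\mathcal H$. The functions $\exp(-\|x\|^2/2)x^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H$.

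Instances arrive in batches of size $b$. For each instance of a batch in turn, the learner reports a score $s_t$ and then receives $y_t$. The usual protocol is $b=1$. For classification, $y_t\in\{-1,1\}$ and $\ell(s;y)=\max(0,1-ys)$. For regression, $y_t\in[-1,1]$ and the loss is $|s-y|$ or $(s-y)^2$.

A learner has *average regret* $\varepsilon$ if, for every sequence fixed in advance and every $\|f\|_{\mathcal H}\le2$,
$$\mathbb E\sum_{t=1}^T\ell(s_t;y_t)-\sum_{t=1}^T\ell(f(x_t);y_t)\le\varepsilon T.$$
Throughout, $\varepsilon=T^{-\theta}$ for a constant $\theta\in(0,1/2]$, and $T$ is sufficiently large. The notation $\tilde O$ hides powers of $\log T$.

A learner is a randomized word-RAM program that receives $T$ and runs in time polynomial in $T$. The parameters $d$ and $b$ are efficiently computable functions of $T$. The *latency* $\Lambda$ is the worst-case time from the arrival of a batch to its last score. Work between batches does not count toward latency.

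Fix an integer $k\ge2$.

**Definition 1** *A learner is smooth if there are an integer $a\ge1$ and constants $C_0,C_1,\dots$ with the following property. Put $c=4k(a+7)$, and let instances be given to at least $2c\log_2T$ binary digits. Fix a round $t$ and all data other than $x_t$. Then the learner's random bits determine a $C^\infty$ function $g$, not depending on $x_t$, such that*
$$\mathbb E|\partial^\alpha g(x)|^2\le C_{|\alpha|}T^{2a},\qquad \mathbb E|s_t-g(x_t)|^2\le C_0T^{-2c}$$
*for all $x\in\mathcal X$, all multi-indices $\alpha$ and all inputs $x_t$.*

Any predictor of polynomially bounded norm in $\mathcal H$ satisfies the derivative condition, because $\|\partial_x^\alpha\kappa(x,\cdot)\|_{\mathcal H}^2=\prod_i(2\alpha_i-1)!!$. This covers budget and Nyström models. Fourier models with polynomially many features and polynomially bounded weights also satisfy it, because the largest frequency coordinate has polylogarithmic moments. So does random subsampling of these models, if the sample does not depend on $x_t$. Clipped or coarsely rounded scores are generally not smooth, and our lower bounds do not cover them.

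For a tensor $M\in(\mathbb R^n)^{\otimes k}$ and $u=(u^1,\dots,u^k)$, write $M(u)=\langle M,u^1\otimes\cdots\otimes u^k\rangle$. Tensor norms are Frobenius norms.

**Hypothesis $(\mathrm H_k)$.** *For no $\delta>0$ is there a randomized data structure that preprocesses any $M\in\{0,1\}^{[n]^k}$ in polynomial time and then, for each fixed $u\in(\{0,1\}^n)^k$, returns the integer $M(u)$ in time $O(n^{k-\delta})$ with probability at least $2/3$.*

The OMv conjecture says that multiplying an $n\times n$ Boolean matrix by $n$ vectors online cannot be done in time $O(n^{3-\delta})$ with error probability at most $1/3$. Henzinger et al. (2015) show that it implies the same bound for deciding $M(u^1,u^2)>0$ on $n$ online queries, even after polynomial preprocessing. Hence **OMv implies $(\mathrm H_2)$**, by majority voting over independent copies.

For $k\ge3$, the OuMv$_k$ hypothesis of Jin and Xu (2022) excludes total time $O(n^{k+1-\delta})$ for $n$ online queries "is $M(u)>0$?". It implies $(\mathrm H_k)$, since splitting $M$ into sufficiently small subcubes absorbs polynomial preprocessing.

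### 3.2 Kronecker Online Gradient Descent

Fix a parameter $D$ with $d\le D=O(T)$. We build $\tilde O(D)$ features from a few Kronecker products of much shorter vectors.

Pad the instances so that $d=2^{l_*}$ with $l_*\ge1$. Put $K=\lceil2\log_2T\rceil$, and let $p$ be the least power of two that is at least $K^8\sqrt{D/d}$. Define
$$\phi(x)=\exp(-\|x\|^2/2)\bigoplus_{j=0}^K\frac{x^{\otimes j}}{\sqrt{j!}}.$$
By Taylor expansion, each $f\in\mathcal H$ has a vector $F$ with
$$\|F\|\le\|f\|_{\mathcal H},\qquad |f(x)-\langle F,\phi(x)\rangle|\le\|f\|_{\mathcal H}/T\quad(x\in\mathcal X).\tag{1}$$

An *elementary sketch* with $r$ rows is the linear map
$$S(v\otimes x)=r^{-1/2}\big((Qv)_{i_l}(Q'x)_{i'_l}\big)_{l=1}^r.$$
Here $Q,Q'$ are $\pm1$ Walsh–Hadamard matrices whose columns carry independent random signs, and the index pairs are independent and uniform. A *chain* with $r$ rows starts from a fixed isometry $\mathbb R\to\mathbb R^r$. It then absorbs one tensor factor at a time, using independent elementary sketches with $r$ rows.

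For each degree $j\le K$, independently, let $A_{0,0}:\mathbb R\to\mathbb R^p$ be a fixed isometry. For $1\le i\le j$ and $0\le l\le l_*$, set
$$A_{i,l}=S_{i,l}(A_{i-1,0}\otimes I_d).$$
Here $S_{i,l}$ is an independent elementary sketch with $p2^l$ rows if $l<l_*$, and $S_{i,l_*}=I$. For $l<l_*$, let $B_{i,l}$ be an independent chain on $(\mathbb R^d)^{\otimes(j-i)}$ with $pd2^{-l}$ rows. Writing $P_{i,l}=A_{i,l}^\top A_{i,l}x^{\otimes i}$, we estimate $x^{\otimes j}$ by
$$\widehat X_j=P_{j,0}+\sum_{i=1}^j\sum_{l<l_*}(P_{i,l+1}-P_{i,l})\otimes B_{i,l}^\top B_{i,l}x^{\otimes(j-i)}.\tag{2}$$

After expansion, each term has the form $\pm(A\otimes B)^\top(A\otimes B)x^{\otimes j}$. For the first term, take $B$ to be a fixed isometry $\mathbb R\to\mathbb R^p$. Index the terms of all degrees by $\nu=1,\dots,V$, where $V=O(K^2l_*)$. Term $\nu$ gives two factors,
$$z'_\nu(x)=\exp(-\|x\|^2/2)(j!)^{-1/2}Ax^{\otimes i},\qquad z''_\nu(x)=Bx^{\otimes(j-i)}.$$
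The feature map is $z(x)=\bigoplus_\nu z'_\nu(x)\otimes z''_\nu(x)$. Algorithm 1 stores the weight vector $w$ as matrices $W_\nu$ and never forms $z(x)$.

**Algorithm 1** KOGD: Kronecker Online Gradient Descent

1. Set $\eta=T^{-1/2}$, $G=18V$ and $W_\nu=0$. Perform the following steps for each batch $I$.
2. Compute the factors of every $x_t$, $t\in I$.
3. By matrix multiplication, compute $o_t=\sum_\nu z'_\nu(x_t)^\top W_\nu z''_\nu(x_t)$ and $\Gamma_{it}=\langle z(x_i),z(x_t)\rangle$ for $i,t\in I$.
4. For $t\in I$ in order, report $s_t=o_t+\sum_{i\in I,\,i<t}q_i\Gamma_{it}$ and receive $y_t$. Set $q_t=-\eta\ell'(s_t;y_t)$ if $\Gamma_{tt}\le G$, and $q_t=0$ otherwise. Here $\ell'$ is a subgradient.
5. By matrix multiplication, add $\sum_{t\in I}q_tz'_\nu(x_t)z''_\nu(x_t)^\top$ to each $W_\nu$.

### 3.3 From a Learner to a Data Structure

Fix a smooth learner and a small constant $\delta\in(0,\theta/4)$. Let $n$ be the largest integer such that $(4kn)^{-k/2}\ge\varepsilon T^{2\delta}$, and put
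$$m=kn,\qquad N=n^k,\qquad \gamma=(4m)^{-k/2},\qquad L=(\log T)^k.$$
Then
$$m+1\le\varepsilon^{-2/k},\qquad N=\Theta(\varepsilon^{-2}T^{-4\delta})\le T,\qquad \gamma\ge\varepsilon T^{2\delta},\qquad\gamma L\to0.\tag{3}$$

**Training data.** Let $R\in(\mathbb R^n)^{\otimes k}$ have unit norm. Draw $\xi=(\xi^1,\dots,\xi^k)\sim\mathcal N(0,I_m)$, so that $\mathbb ER(\xi)=0$ and $\mathbb ER(\xi)^2=1$. Set
$$\bar\xi=\frac{\xi}{2\sqrt m},\qquad x(\xi)=\Big(\bar\xi,\sqrt{1-\|\bar\xi\|^2},0,\dots,0\Big).$$
Call $\xi$ *typical* if $\|\bar\xi\|^2\le1/2$ and $|R(\xi)|\le L$. For typical $\xi$, the example is $x(\xi)$ with a label $y\in\{-1,1\}$ of mean
$$\mu(\xi)=\beta+\frac{R(\xi)}{2L},\qquad\beta=\frac1{4L^2}.\tag{4}$$
Otherwise the example is $(0,1)$. Section 6 changes only the labels. Instances are rounded toward zero before the learner receives them. The reduction's other real quantities are computed to polylogarithmically many digits.

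The functions
$$f_0(x)=\exp\big((1-\|x\|^2)/2\big),\qquad f_1(x)=f_0(x)R(x_1,\dots,x_m)$$
are orthogonal in $\mathcal H$, and each has squared norm $\exp(1)$. At $x(\xi)$ their values are $1$ and $\gamma R(\xi)$.

**Probes.** To form a *snapshot*, choose $t$ uniformly, draw all other examples independently, and fix the learner's random bits. Run the learner until the batch containing $t$ arrives, and save its memory.

A *call* at $\xi$ puts $x(\xi)$ in position $t$, runs until $s_t$ is reported, and undoes all memory writes. It returns zero if $\|\bar\xi\|^2>1/2$. A call costs $\tilde O(\Lambda+n)$ time. A *probe* is a snapshot together with an independent standard Gaussian point $\xi$.

Let $g$ be the snapshot's function from Definition 1. Fix a smooth cutoff $\chi$ equal to one on $[0,1/2]$ and zero on $[3/4,\infty)$. Define
$$e(\xi)=\chi(\|\bar\xi\|^2)\big(g(x(\xi))-s^\circ\big),\qquad H_{i_1\dots i_k}=\frac{\partial^ke(\xi)}{\partial\xi^1_{i_1}\cdots\partial\xi^k_{i_k}},$$
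where $s^\circ=1$ for classification and $s^\circ=0$ for regression. With $h=T^{-3a-18}$ and a fresh $\zeta\sim\mathcal N(0,I_m)$, we estimate $H(u)$ by
$$h^{-k}\sum_{\sigma\in\{0,1\}^k}(-1)^{k-|\sigma|}\operatorname{call}\big(\xi+Th\zeta+h(\sigma_1u^1,\dots,\sigma_ku^k)\big).\tag{5}$$

**Algorithm 2** Exact tensor queries from a smooth learner

1. Given $M$ and a correlation parameter $\rho\in(0,1)$, set $M_0=M$. Repeat steps 2 and 3 for $j=0,1,\dots$ while $\|M_j\|>1/(10\sqrt N)$.
2. Set $R=M_j/\|M_j\|$ and draw probes. For each, estimate all entries of $H$ by (5), obtaining $\widehat H$. Keep the first probe with $\langle\widehat H,R\rangle-\rho\|\widehat H\|\ge\gamma/128$, and call its estimate $\widehat H_j$.
3. Set $\lambda_j=\langle M_j,\widehat H_j\rangle/\|\widehat H_j\|^2$ and $M_{j+1}=M_j-\lambda_j\widehat H_j$.
4. To answer a query $u$, evaluate (5) on every kept probe, sum with weights $\lambda_j$, and round to the nearest integer.

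## 4. Theoretical Analysis

We use two standard inequalities for $r\ge2$. By hypercontractivity, a polynomial $X$ of degree $j$ in independent signs or Gaussians satisfies $\|X\|_{L^r}\le(r-1)^{j/2}\|X\|_{L^2}$ (O'Donnell, 2014). By the Marcinkiewicz–Zygmund inequality, a sum of $q$ independent copies of a centered variable $X$ has $L^r$ norm $O(\sqrt{rq})\|X\|_{L^r}$.

### 4.1 The Upper Bound

**Lemma 1** *The two factors of each block have lengths in $[p,pd]$, with product at most $2p^2d$. All factors of an instance can be computed in time $\tilde O(pd)$. Moreover, $z(x)=Z\phi(x)$ for a random linear map $Z$, and for every fixed $F$:*

1. *$\big\|\,\|ZF\|^2\big\|_{L^K}\le9V\|F\|^2$.*
2. *There is a random $w_F$ with $\|w_F\|=\|ZF\|$ such that, for each $x\in\mathcal X$, the variable $\langle w_F,z(x)\rangle$ has mean $\langle F,\phi(x)\rangle$ and variance $O(\|F\|^2/D)$.*

**Proof** The lengths follow from the construction, and the time bound from the fast Walsh–Hadamard transform.

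Call a random map $A$ *$(v_1,v_2)$-good* if $\mathbb EA^\top A=I$ and, for all unit vectors $F,F'$,
$$\operatorname{Var}\langle AF,AF'\rangle\le v_1,\qquad\big\|\,\|AF\|^2\big\|_{L^K}\le v_2.$$
Consider an elementary sketch $S$ with $r$ rows. Given its signs, the rows are independent and identically distributed, and $\mathbb ES^\top S=I$. Given its indices, each coordinate of $\sqrt r\,SF$ is a quadratic polynomial in the signs with $L^2$ norm $\|F\|$. The two inequalities above therefore show that $S$ is $\big(81/r,\ 1+O(K^{5/2}/\sqrt r)\big)$-good. For $r\ge p$ the second parameter is at most $1+1/K$.

Tensoring with an identity preserves goodness, by the triangle and Cauchy–Schwarz inequalities. By conditioning, a $(v_1,v_2)$-good map followed by an independent $(v_1',v_2')$-good map is $(v_1+v_2^2v_1',\,v_2v_2')$-good. Thus our chains with $r$ rows are $(O(K/r),3)$-good, and every $A_{i,l}$ has second parameter at most $3$. Each $A\otimes B$ has second parameter at most $9$, which proves part 1.

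Since $P_{0,0}=1$ and $P_{i,l_*}=P_{i-1,0}\otimes x$, telescoping in (2) gives
$$\widehat X_j-x^{\otimes j}=\sum_{i,l}(P_{i,l+1}-P_{i,l})\otimes(B_{i,l}^\top B_{i,l}-I)x^{\otimes(j-i)}.$$
The second factors are centered, mutually independent, and independent of the first factors. So the summands are centered and uncorrelated.

Given $A_{i-1,0}$, the first factor is a difference of two unbiased estimates of the same vector. By goodness, its second-moment matrix is at most $O(1/(p2^l))I$. That of the second factor is at most $O(K2^l/(pd))I$. Taking Kronecker products and summing, the covariance of $\widehat X_j$ is at most
$$O\big(K^2l_*/(p^2d)\big)I\preceq O(1/D)I.$$
Write $F=\bigoplus_jF_j$, and give $w_F$ the blocks $\pm(A\otimes B)F_j$, with the signs from (2). Then
$$\langle w_F,z(x)\rangle=\exp(-\|x\|^2/2)\sum_j(j!)^{-1/2}\langle F_j,\widehat X_j\rangle.$$
Independence across degrees proves part 2. ■

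**Theorem 1** *Let $d\le D=O(T)$ and $b\le\sqrt{D/d}$. KOGD is smooth. On every fixed sequence, its expected regret against any $\|f\|_{\mathcal H}\le2$ is*

- *$\tilde O(\sqrt T)+O(T/\sqrt D)$ for the hinge and absolute losses;*
- *$\tilde O(\sqrt T)+O(T/D)$ for the squared loss.*

*Its worst-case time per batch, including the update, is at most $Db^{0.373}T^{o(1)}$. If $b\le(D/d)^{0.15}$, it is at most $DT^{o(1)}$.*

**Proof** The algorithm performs online gradient descent on the vectors $z_t=z(x_t)$, skipping the update when $\|z_t\|^2>G$. Write $\ell_t=\ell(s_t;y_t)$ and $\ell_t(w)=\ell(\langle w,z_t\rangle;y_t)$. All three losses satisfy $(\ell')^2\le1+4\ell$ and $\ell(0;y)\le1$. On a round with an update, convexity gives, for every $w$,
$$\|w_{t+1}-w\|^2\le\|w_t-w\|^2-2\eta(\ell_t-\ell_t(w))+\eta^2G(1+4\ell_t).\tag{6}$$
Taking $w=0$ and using $\eta G\le1/4$ shows that $\|w_t\|^2\le3\sqrt T$ always.

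Lemma 1 gives $\Pr(\|z_t\|^2>G)\le2^{-K}$ and $\mathbb E[\|z_t\|^2;\ \|z_t\|^2>G]\le G2^{-K}$. Since $\ell_t\le2+2s_t^2$, the skipped rounds have total expected loss $o(1)$.

For the other rounds, sum (6) with $w=w_F$, where $F$ is given by (1):
$$(1-2\eta G)\sum_{t\text{ not skipped}}\ell_t\le\sum_{t=1}^T\ell_t(w_F)+\frac{\|w_F\|^2}{2\eta}+\frac{\eta GT}2.$$
By Lemma 1, $\mathbb E\ell_t(w_F)-\ell(f(x_t);y_t)$ is $O(D^{-1/2})$ for a Lipschitz loss. It is $O(1/D)$ for the squared loss, by the bias–variance identity. Also $\mathbb E\|w_F\|^2=O(V)$, and $f$ has total loss $O(T)$. The regret bounds follow.

For smoothness, take $g(x)=\langle w_t,Z\phi(x)\rangle$. The map $\phi$ is a projection of the full feature map, so $\|\partial^\alpha\phi(x)\|$ is bounded in terms of $|\alpha|$. Hence $\mathbb E|\partial^\alpha g(x)|^2=O_{|\alpha|}(V\sqrt T)$, and $a=1$ suffices. All quantities have magnitude at most $2^{\operatorname{polylog}T}$. Round the factors and coefficients to polylogarithmically many digits, and multiply the resulting fixed-point matrices exactly. This achieves the required accuracy and changes (6) negligibly.

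Finally, a block with factor lengths $r,r'$ needs matrix products with dimensions $(b,r,r')$, in some order. Its two Gram matrices are no more expensive, since $b\le p\le r,r'$. Tiling into $b\times b$ matrices and using the matrix multiplication exponent $\omega<2.373$ gives the first time bound. Le Gall and Urrutia (2018, Theorem 1.1) show that dimensions $(p,\lceil p^{0.31389}\rceil,p)$ cost $p^{2+o(1)}$ operations, and this is invariant under permuting the dimensions. Tiling $W_\nu$ into $p\times p$ matrices gives the second bound. The factors cost $\tilde O(bpd)=\tilde O(D)$. ■

### 4.2 The Lower Bound

Expectations now include both the snapshot and $\xi$. Constants may depend on $k$, $\theta$, $\delta$ and the learner's smoothness constants.

By the chain rule, an order-$j$ partial derivative of $e$ with respect to $\bar\xi$ has $O_j(1)$ terms. Each is a derivative of $g-s^\circ$ times a bounded factor. Each order-$j$ partial derivative with respect to $\xi$ therefore has mean square $O_j(T^{2a}m^{-j})$ over the snapshot. Consequently, at every fixed $\xi$,
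$$\mathbb E_{\rm snapshot}\|\nabla^je(\xi)\|^2=O_j(T^{2a})\qquad(j\ge0).\tag{7}$$

The next lemma turns this weak bound into a nearly lossless comparison between the derivative tensor and the function itself.

**Lemma 2** *Let $e$ be a random smooth function, independent of $\xi\sim\mathcal N(0,I_m)$, with $\mathbb E\|\nabla^je(\xi)\|^2=O_j(T^{2a})$ for every $j\ge0$. Define $H$ from $e$ as in Section 3.3. Then, for $q\in\{1,2\}$,*
$$(\mathbb E\|H\|^q)^{1/q}\le T^\delta\|e\|_{L^q}+T^{-2}.$$

**Proof** Let $e_j$ be the degree-$j$ Hermite component of $e$. The identity
$$\mathbb E\|\nabla^re\|^2=\sum_jj(j-1)\cdots(j-r+1)\,\mathbb Ee_j^2$$
implies that $\sum_jj^r\mathbb Ee_j^2=O_r(T^{2a})$ for every $r$.

Let $U_s$ be the Ornstein–Uhlenbeck operator,
$$U_se(\xi)=\mathbb E_\zeta\,e\big(\tau\xi+\sqrt{1-\tau^2}\,\zeta\big),\qquad\tau=\exp(-s).$$
It multiplies $e_j$ by $\exp(-sj)$. Set $s=T^{-\delta/k}$ and decompose
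$$e=(I-U_s)^re+\sum_{i=1}^r(-1)^{i+1}\binom riU_{is}e.$$
For a sufficiently large constant $r$, the first term satisfies
$$\mathbb E\|\nabla^k(I-U_s)^re\|^2\le\sum_jj^k(sj)^{2r}\mathbb Ee_j^2=O_r(s^{2r}T^{2a})\le T^{-6}.$$

Let $H^{(i)}$ be the derivative tensor of $U_{is}e$. For a unit tensor $B$ and $\tau=\exp(-is)$, Gaussian integration by parts gives
$$\langle H^{(i)},B\rangle=\Big(\frac{\tau}{\sqrt{1-\tau^2}}\Big)^k\,\mathbb E_\zeta\Big[e\big(\tau\xi+\sqrt{1-\tau^2}\,\zeta\big)B(\zeta)\Big].$$
The prefactor is at most $s^{-k/2}=T^{\delta/2}$. Fix $q\in(1,2]$. By Hölder's inequality and hypercontractivity, the expectation is at most $O_q(1)\,(U_{is}|e|^q(\xi))^{1/q}$, uniformly in $B$. Take the supremum over $B$ and use the invariance of Gaussian measure under $U_{is}$. Summing the decomposition gives
$$(\mathbb E\|H\|^q)^{1/q}\le O_q(T^{\delta/2})\|e\|_{L^q}+T^{-3}.\tag{8}$$
This proves the case $q=2$.

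For the $L^1$ statement, put $v=\max(\|e\|_{L^1},T^{-3})$. Interpolation between $L^1$ and $L^2$ gives
$$\|e\|_{L^q}\le v\big(\|e\|_{L^2}/v\big)^{2(1-1/q)}.$$
The ratio is $O(T^{a+3})$. For a constant $q$ sufficiently close to one, the right side is $O(vT^{\delta/4})$. Substituting in (8) completes the proof. ■

**Lemma 3** *For every fixed $u\in(\{0,1\}^n)^k$, the estimate (5) from a random probe is within $T^{-6}$ of $H(u)$, except with probability $O(T^{-2a-9})$.*

**Proof** Except with probability $\exp(-\Omega(m))$, all points in (5) lie where the cutoff equals one. At such a point, a call returns $s^\circ+e$ up to an $L^2$ error $O(T^{-c})$. This includes the error $O(dT^{a-2c})$ from rounding the instance. These errors contribute $O(T^{-c}h^{-k})=O(T^{-2a-20})$ to the expected error of (5).

With exact values, (5) is the average of $H(u)$ evaluated at the points $\xi+\Delta$, where
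$$\Delta=Th\zeta+(t_1u^1,\dots,t_ku^k),\qquad(t_1,\dots,t_k)\in[0,h]^k.$$
We have $\mathbb E\|\Delta\|_1=O(mTh)$, and $(\xi,\Delta)$ is independent of the snapshot. By (7), each first partial derivative of $H(u)$ has expected absolute value $O(NT^a)$ at every point. Moving from $\xi$ to $\xi+\Delta$ thus contributes expected error
$$O(NT^a\cdot mTh)=O(T^{-2a-15}).$$
Markov's inequality gives the claim. ■

**Lemma 4** *Let $T^{-0.4}\le\rho<1$. Suppose that, for every unit tensor $R$, a random probe satisfies*
$$\mathbb E\big[\langle H,R\rangle-\rho\|H\|\big]\ge\gamma/32.\tag{9}$$
*Then Algorithm 2 gives a data structure with polynomial preprocessing time that returns $M(u)$ in time $\tilde O(\rho^{-2}(\Lambda+n))$, with probability $1-o(1)$ for each fixed $u$.*

**Proof** Put $Y=\langle H,R\rangle-\rho\|H\|$. By (7), $\mathbb EY^2=O(T^{2a})$. Cauchy–Schwarz and (9) give
$$\Pr(Y\ge\gamma/64)\ge\frac{(\gamma/64)^2}{\mathbb EY^2}\ge T^{-2a-2}.$$
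Allow $T^{2a+2}\log^2T$ probes per stage, and abort if none is kept.

Every completed stage has $\|M_{j+1}\|^2\le(1-\rho^2)\|M_j\|^2$. Hence there are $J=O(\rho^{-2}\log T)\le T$ stages and at most $T^{2a+3}$ probes in all.

Apply Lemma 3 to each probe, conditionally on its $R$, for the $N$ basis queries and for $u$. With probability $1-o(1)$, all these estimates have error at most $T^{-6}$. On this event, any probe with $Y\ge\gamma/64$ passes the test in step 2. So with probability $1-o(1)$ no stage aborts.

A kept probe has $\|\widehat H_j\|\ge\gamma/128$, so $|\lambda_j|\le128\sqrt N/\gamma\le128T$. Its estimate for $u$ is within $(N+1)T^{-6}$ of $\widehat H_j(u)$. Since $M=M_J+\sum_j\lambda_j\widehat H_j$, the error before rounding is at most
$$\|M_J\|\sqrt N+128JT(N+1)T^{-6}\le\tfrac1{10}+o(1).$$
Rounding therefore returns $M(u)$. The query makes $2^kJ$ calls. ■

**Theorem 2** *Assume $(\mathrm H_k)$, and let $\varepsilon^{-2/k}\le d\le T$. For any batch size and any constant $\delta_0>0$, no smooth learner with average regret $\varepsilon$ for the hinge loss has latency $O(\varepsilon^{-2+\delta_0})$.*

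**Proof** Suppose such a learner exists. Fix $R$ and use the labels (4).

By hypercontractivity and Gaussian concentration, $\xi$ is atypical with probability $T^{-\omega(1)}$. Because (7) holds pointwise, including or excluding atypical points changes the expectations below by $T^{-\omega(1)}$. Rounding and score errors change them by $O(T^{a-c})$. We absorb both into $o(1/T)$.

For typical $\xi$, let $\Delta_\xi(v)$ be the conditional expected loss of the score $1+v$ minus that of the score $1$. For $v\le0$, convexity gives $\Delta_\xi(v)\ge-\mu v$, with equality on $[-2,0]$. For $v>0$, we have $\Delta_\xi(v)=(1-\mu)v/2$. Since $1+\mu\ge4\beta$, both cases yield
$$\Delta_\xi(v)\ge\beta|v|-\frac{vR(\xi)}{2L}.\tag{10}$$

Take the comparator $f^*=(1-\gamma L/2)f_0+f_1/2$, whose squared norm is at most $\frac54\exp(1)<4$. At typical points its value is $1+\gamma(R(\xi)-L)/2\in[-1,1]$. Its expected loss relative to the score $1$ is therefore
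$$-\frac\gamma2\,\mathbb E\Big[\Big(\beta+\frac{R(\xi)}{2L}\Big)(R(\xi)-L)\Big]+o(1/T)=-\frac\gamma{8L}+o(1/T).$$

Average the regret guarantee over independent examples. The Gaussian point of the uniformly chosen round is independent of its snapshot, so together they form a probe. Using (10) and $\varepsilon\le\gamma T^{-2\delta}$, we obtain
$$\beta\,\mathbb E|e|-\frac{\mathbb E[e(\xi)R(\xi)]}{2L}\le-\frac\gamma{8L}+\varepsilon+o(1/T)\le-\frac\gamma{16L}.$$
Gaussian integration by parts gives $\mathbb E[e(\xi)R(\xi)]=\mathbb E\langle H,R\rangle$. Lemma 2 with $q=1$ now implies
$$\mathbb E\langle H,R\rangle\ge\frac{\mathbb E|e|}{2L}+\frac\gamma8\ge\frac{T^{-\delta}}{2L}\,\mathbb E\|H\|+\frac\gamma{16}.$$

Thus Lemma 4 applies with $\rho=T^{-\delta}/(2L)$. The query time is $\tilde O\big(T^{2\delta}(\varepsilon^{-2+\delta_0}+n)\big)$. By (3), this is $N^{1-\Omega(1)}$ when $\delta$ is small enough. Since $T$ is polynomial in $n$, so is the preprocessing time. Padding handles all tensor sizes, which contradicts $(\mathrm H_k)$. ■

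*Remark 1.* Let $\theta<1/2$, $d=\lceil1/\varepsilon\rceil$ and $b\le\varepsilon^{-0.15}$. Take $D$ to be a large constant times $d^2$. Under OMv, Theorems 1 and 2 show that the optimal worst-case time per example of a smooth learner is $\varepsilon^{-2+o(1)}/b$. For regret $\tilde O(\sqrt T)$ in dimension $\lceil\sqrt T\rceil$, the corresponding value is $T^{1+o(1)}/b$ when $b\le T^{0.075}$.

*Remark 2.* A model with $\varepsilon^{-2}$ support vectors or Fourier features takes $O(d\varepsilon^{-2})$ time to evaluate directly. In dimension $d=\lceil\varepsilon^{-2/k}\rceil$, Theorem 2 shows that under $(\mathrm H_k)$ no smooth learner improves this exponent by more than $2/k$.

The complexity assumption is exactly the one that this statement needs.

**Theorem 3** *Let $\theta<1/2$, $k=2$, $d=\lceil1/\varepsilon\rceil$ and $b=1$. A smooth learner with average hinge regret $\varepsilon$ and latency $O(\varepsilon^{-2+\delta_0})$ exists for some $\delta_0>0$ if and only if $(\mathrm H_2)$ is false.*

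**Proof** Theorem 2 gives one direction. Conversely, suppose a data structure violates $(\mathrm H_2)$ with query exponent $2-\delta$. Run KOGD with $D$ a large constant times $\varepsilon^{-2}$, so that $p=\tilde\Theta(\varepsilon^{-1/2})$.

After each update, split every $W_\nu$ into $p\times p$ tiles and split their entries by sign and binary digit. Preprocess each resulting Boolean matrix. Splitting the factors in the same way reduces the next score to $\tilde O(D/p^2)$ queries. Polylogarithmically many independent copies, with majority voting, make the effect of failures on accuracy and regret negligible. The latency is $\tilde O(Dp^{-\delta}+pd)=\varepsilon^{-2+\Omega(1)}$. ■

## 5. Online Kernel Learning for Multi-class Classification

The learner now reports one score per class and incurs the loss
$$\max\Big(0,\ 1-s^y+\max_{r\ne y}s^r\Big).$$
Comparators satisfy $\sum_r\|f^r\|_{\mathcal H}^2\le25$, and smoothness is required of each score.

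**Theorem 4** *For every fixed number of classes, at least two, the lower bound of Theorem 2 holds for smooth multi-class learners under the same assumptions. KOGD with one weight vector per class satisfies the hinge regret and time bounds of Theorem 1.*

**Proof** Given a multi-class learner, feed it binary labels as classes 1 and 2, and report $s^1-s^2$. This score is smooth, and its hinge loss is at most the multi-class loss.

For a binary comparator $f$, put $f^1=2f_0+f/2$, $f^2=2f_0-f/2$, and $f^r=0$ for the other classes. The squared norms sum to at most $8\exp(1)+2<25$. Both $f^1$ and $f^2$ are positive on $\mathcal X$, so the multi-class loss equals the hinge loss of $f$. Theorem 2 applies.

For the upper bound, the loss is convex and Lipschitz in the score vector, and equals one at zero. Its subgradient with respect to the weights has squared norm at most $2\|z_t\|^2$. The proof of Theorem 1 therefore applies with different constants. ■

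## 6. Online Kernel Learning for Regression

For the squared loss, the derivative tensor may have only polynomially small correlation with $R$. The reduction still gives the right exponent.

**Theorem 5** *Assume $(\mathrm H_k)$ with $k\ge3$, and let $\varepsilon^{-2/k}\le d\le T$. For any batch size and any constant $\delta_0>0$, no smooth learner with average regret $\varepsilon$ for the squared loss has latency $O(\varepsilon^{-1+\delta_0})$.*

**Proof** Suppose such a learner exists, and use (4) with $\beta=0$. Relative to the score zero, a score $v$ has conditional expected loss $v^2-vR(\xi)/L$. The comparator $f_1$ has relative expected loss $\gamma^2-\gamma/L+o(1/T)$. As in Theorem 2, the regret guarantee gives
$$\mathbb Ee^2-\frac{\mathbb E\langle H,R\rangle}L\le-\frac\gamma{4L}.$$
Apply Lemma 2 with $q=2$, and then the arithmetic–geometric mean inequality with $\gamma T^{-2\delta}\ge\varepsilon$:
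$$\mathbb E\langle H,R\rangle\ge\frac{T^{-2\delta}}2\,\mathbb E\|H\|^2-T^{-4}+\frac\gamma4\ge\frac{\sqrt\varepsilon}2\,\mathbb E\|H\|+\frac\gamma{16}.$$
Lemma 4 with $\rho=\sqrt\varepsilon/2$ gives query time $\tilde O(\varepsilon^{-2+\delta_0}+\varepsilon^{-1-2/k})$. For $k\ge3$ and small $\delta$, this is $N^{1-\Omega(1)}$, contradicting $(\mathrm H_k)$. ■

In dimension $\lceil\varepsilon^{-2/k}\rceil$, Theorem 1 with $D=\Theta(1/\varepsilon)$ matches this exponent.

For the absolute loss, we can use data on which the comparator makes no error. A learner then cannot offset many poor predictions by a few expensive ones, and the bound extends to total time.

**Theorem 6** *Assume $(\mathrm H_k)$ with $k\ge2$, and let $\varepsilon^{-2/k}\le d\le T$. For any batch size $b$ and any constant $\delta_0>0$, no smooth learner with average regret $\varepsilon$ for the absolute loss has expected total running time $O(T\varepsilon^{-2+\delta_0}/b)$ on every sequence.*

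**Proof** Suppose such a learner exists, and write its time bound as $T\Lambda/b$ with $\Lambda=O(\varepsilon^{-2+\delta_0})$.

Label typical examples by $y=\gamma R(\xi)$. The comparator $f_1$ has expected loss $o(1/T)$ per round, so $\mathbb E|e(\xi)-\gamma R(\xi)|\le2\varepsilon$. Apply Lemma 2 to $e(\xi)-\gamma R(\xi)$, whose derivative tensor is $H-\gamma R$:
$$\mathbb E\|H-\gamma R\|\le2\varepsilon T^\delta+T^{-2}\le\gamma/40.$$
With probability at least $0.9$, a probe therefore has $\|H-\gamma R\|\le\gamma/4$. For such a probe, $\langle H,R\rangle-\frac12\|H\|\ge\gamma/8$.

It remains to control the time of the calls. The batch containing a uniformly chosen round takes expected time at most $\Lambda$. Call a run *slow* if it uses more than $2^{k+8}\Lambda$ learner steps, and stop it at that point. For a probe, let $\pi$ be the probability over $\zeta$ that the call at $\xi+Th\zeta$ is slow.

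The law of $\xi+Th\zeta$ is within $o(1)$ in total variation of $\mathcal N(0,I_m)$. Hence $\mathbb E\pi\le2^{-k-8}+o(1)$, and $\pi\le2^{-k-3}$ with probability at least $0.9$. A probe satisfies both this bound and the correlation bound with probability at least $0.8$.

Run Algorithm 2 with $\rho=1/2$, and add a sampling test to step 2. With $O(\log^2T)$ calls, the test accepts $\pi\le2^{-k-3}$ and rejects $\pi>2^{-k-2}$, except with probability $T^{-\omega(1)}$.

Fix a kept probe and any query $u$. Each point in (5) is within $O(\sqrt m/T)=o(1)$ in total variation of $\xi+Th\zeta$. So with probability at least $1/2$, none of the $2^k$ calls is slow. Retry with a fresh $\zeta$ up to $\log^2T$ times.

The union bound in Lemma 4 covers these extra evaluations, so the answer is correct with probability $1-o(1)$. The query time is $\tilde O(\Lambda+n)=N^{1-\Omega(1)}$ for small $\delta$, contradicting $(\mathrm H_k)$. ■

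*Remark 3.* Take $d=\lceil\sqrt T\rceil$ and regret $\tilde O(\sqrt T)$. Theorem 6 applies with $k=2$ and every $\theta<1/2$. Under OMv, a smooth learner with $b=1$ therefore needs $T^{2-o(1)}$ total time. Theorem 1 with $D=d^2$ and $b=\lfloor\sqrt d\rfloor$ gives total time $T^{2-0.627/4+o(1)}=O(T^{1.85})$. This is the separation stated in the introduction.

## 7. Conclusions

Under OMv and its tensor version, we determined the exponent of the prediction time of smooth learners for the Gaussian kernel in polynomial dimension. Polynomial memory and training time do not reduce this cost, whereas seeing a small batch of instances reduces it by the size of the batch. For the hinge loss, beating the exponent in dimension $\lceil1/\varepsilon\rceil$ is equivalent to a faster data structure for exact vector-matrix-vector products.

The lower bounds use smoothness to extract a multilinear form from the predictor, and we make no claim about learners outside Definition 1. For the hinge and squared losses we bound worst-case latency only. It remains to decide whether the total-time bound for the absolute loss holds for every learner.
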